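\documentclass[11pt,DIV=12,abstract=true]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\lBO}{\lambda_{\mathrm{BO}}}
\newcommand{\lLC}{\lambda_{\mathrm{LC}}}
\newcommand{\leff}{\lambda_{\mathrm{eff}}}
\newcommand{\lmax}{\lambda_{\mathrm{BO,max}}}
\newcommand{\Jb}{\overline{J}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\e}{\mathbf{e}}

\begin{document}

\title{Adjusting the arrival rate in the lost-customers approximation of
semi-open queueing networks\\ -- A short proof by flow balance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
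\noindent We study single-class semi-open queueing networks with Poisson
arrivals, exponential servers with positive queue-length-dependent rates, and
irreducible Markovian routing. Otten, Krenzler, Xie, Daduna and Kruse proved
that the throughput of a stable network of this kind with backordering is also
attained by the corresponding network with lost customers, for a suitable
arrival rate.

We give a short, self-contained proof of their theorem. One cut of the state
space replaces the theory of quasi-birth-and-death processes. One inequality
then yields the adjusted arrival rate, together with an explicit interval that
contains it.

For non-decreasing service rates, we obtain uniqueness of the adjusted rate from
Chebyshev's covariance inequality. An example with three resources shows that
uniqueness can fail for general service rates.
\end{abstract}

\noindent\emph{MSC 2020 Subject Classification:} 60K25, 90B22, 60J27

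\noindent\emph{Keywords:} semi-open queueing network, backordering, lost
customers, stability, flow balance, throughput

\section{Introduction}

In a semi-open queueing network (SOQN), a customer can pass through an inner
network of servers only while holding one of $N$ resources. There are two
standard ways to treat a customer who finds all resources in use. With
\emph{backordering} (SOQN-BO), the customer waits outside. With \emph{lost
customers} (SOQN-LC), the customer is turned away.

The SOQN-LC has a product-form steady state, which makes it an attractive
substitute for the SOQN-BO. To make up for the losses, it has to be fed at a
higher rate. Otten, Krenzler, Xie, Daduna and Kruse \cite{OKXDK19} developed this
approximation from an idea of Krenzler \cite[Section 2.1.4]{Krenzler}. Their main
theorem \cite[Theorem 10]{OKXDK19} says that, for every stable SOQN-BO, the
losses can be made up exactly. The journal version of their paper is
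\cite{OKXDK22}; our statement numbers and comparisons refer to \cite{OKXDK19}.

\subsection{Contribution I: Short proof of the adjustment theorem}

The theorem rests on two implications, which involve the arrival rate $\lBO$ of
the SOQN-BO and an explicit constant $\lmax$:
\[
\text{the SOQN-BO is stable}\ \Longrightarrow\ \lBO<\lmax\ \Longrightarrow\
\text{some SOQN-LC has throughput }\lBO.
\]

The first implication is the deeper one, because it concerns an infinite state
space and an unknown steady-state distribution. Lavenberg \cite{Lavenberg} proved
stability below $\lmax$ and instability above it. To include the critical case,
\cite[Proposition 1]{OKXDK19} writes the system as a quasi-birth-and-death
process, invokes the mean drift theorem for such processes, which goes back to
Neuts \cite[Theorem 3.1.1]{Neuts}, and evaluates the drift in an auxiliary closed
network. We prove the implication directly. We cut the state space where the
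unknown distribution falls below a multiple of the product-form weights, and read
off the strict inequality from the signs of the flows across this cut. No drift
theorem or Lyapunov function is needed, and the critical case requires no separate
treatment. The converse implication plays no part in the theorem, and we do not
reprove it.

For the second implication, \cite{OKXDK19} expands a normalisation constant and
computes the limits of the throughput at zero and at infinity. We use one
inequality instead, which also bounds the adjusted rate.

Two ingredients of the original proof remain: the intermediate value theorem, and
the product form of Jackson \cite{Jackson} and Gordon and Newell \cite{GN}, which
we verify in a few lines. Balancing flows across a cut is a classical tool, see
Kelly \cite[Chapter 1]{Kelly}. Our contribution to the first implication is the
choice of the cut, for which we know of no earlier source.

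\subsection{Contribution II: Uniqueness and its limits}

For non-decreasing service rates, the adjusted rate is unique
\cite[Proposition 11]{OKXDK19}. The proof given there is an induction on $N$ that
calls on three monotonicity results, among them those of van der Wal \cite{vdW}
and Shanthikumar and Yao \cite{SY86}. We apply Chebyshev's covariance inequality
twice. The mechanism is not new: convolution preserves log-concavity, see
e.g.\ Menon \cite{Menon}, and Shanthikumar and Yao \cite{SY88} use this fact to
study throughputs. We also show by an example that the assumption on the service
rates cannot be dropped.

\subsection{Structure of the paper}

Section~\ref{sec:BO} introduces the SOQN-BO and proves the first implication.
Section~\ref{sec:LC} proves the second one, which completes the proof of the
theorem, and then treats the individual nodes. Section~\ref{sec:conclusion}
summarises. Uniqueness is proved in Appendix~\ref{app}.

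\subsection{Notation and preliminaries}

We write $\Jb:=\{1,\dots,J\}$ and $\Jb_0:=\{0\}\cup\Jb$. For
$\n\in\mathbb{N}_0^J$, let $|\n|:=n_1+\dots+n_J$. The unit vectors are
$\e_1,\dots,\e_J$, and $\e_0$ denotes the \emph{zero} vector.

Our Markov processes have bounded transition rates $q(z,z')$, and only finitely
many transitions enter or leave each state. Given a real function $\rho$ on the
state space, we call $\rho(z)q(z,z')$ the \emph{flow} from $z$ to $z'$. The
\emph{net inflow} into a finite set $F$ is
\[
I_\rho(F):=\sum_{z\notin F,\ z'\in F}\rho(z)q(z,z')
-\sum_{z\in F,\ z'\notin F}\rho(z)q(z,z').
\]
It is linear in $\rho$. Since the flows within $F$ cancel,
\begin{equation}\label{eq:additive}
I_\rho(F)=\sum_{z\in F}I_\rho(\{z\}).
\end{equation}
We say that $\rho$ is \emph{balanced} at $z$ if $I_\rho(\{z\})=0$. In checking
this, a transition from $z$ to itself may be counted as both inflow and outflow.
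A steady-state distribution is a probability distribution that is balanced at
every state. For an irreducible process, it is unique and strictly positive if it
exists.

\section{SOQN with backordering}\label{sec:BO}

\subsection{Description of the model}

The model is that of \cite[Section 2.1]{OKXDK19}. It has $N\geq1$ resources, a
resource pool (node $0$) and $J\geq1$ inner nodes. When node $j\in\Jb$ holds
$\ell\geq1$ resources, it completes services at rate $\nu_j(\ell)>0$, and we put
$\nu_j(0):=0$. Resources are routed by an irreducible stochastic matrix
$\mathcal{R}=(r(i,j):i,j\in\Jb_0)$ with $r(0,0)=0$. Customers form a Poisson
stream of rate $\lBO>0$. Each takes a resource from the pool, after waiting in an
external queue if necessary, and departs when that resource returns to the pool.

A state $(k,\n)$ records the length $k$ of the external queue and the numbers
$n_j$ of resources at the inner nodes. The pool holds the other $N-|\n|$
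resources. The state space is
\[
E:=E_0\cup\{(k,\n):k\geq1,\ |\n|=N\},\qquad E_0:=\{(0,\n):|\n|\leq N\}.
\]
For $i,j\in\Jb$, the transitions are
\[
\begin{array}{lll}
(0,\n)\to(0,\n+\e_j) & \text{at rate }\lBO\,r(0,j) & \text{if }|\n|<N,\\[2pt]
(k,\n)\to(k+1,\n) & \text{at rate }\lBO & \text{if }|\n|=N,\\[2pt]
(k,\n)\to(k,\n-\e_i+\e_j) & \text{at rate }\nu_i(n_i)\,r(i,j), & \\[2pt]
(0,\n)\to(0,\n-\e_i) & \text{at rate }\nu_i(n_i)\,r(i,0), & \\[2pt]
(k,\n)\to(k-1,\n-\e_i+\e_j) & \text{at rate }\nu_i(n_i)\,r(i,0)\,r(0,j)
& \text{if }k\geq1.
\end{array}
\]
The process is irreducible because $\mathcal{R}$ is. It is \emph{stable} if it has
a steady-state distribution. In that case its \emph{throughput}, the steady-state
departure rate of customers, is $\lBO$. (Equate the flows into and out of the set
$\{k+|\n|\leq s\}$ and sum over $s\geq0$.)

Let $\eta=(\eta_j:j\in\Jb_0)$ be the unique solution of the traffic equation
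$\eta\mathcal{R}=\eta$ with $\eta_0=1$. Its entries are positive, and
\begin{equation}\label{eq:traffic}
\sum_{i\in\Jb}\eta_i\,r(i,0)=1,\qquad
\sum_{i\in\Jb}\eta_i\,r(i,j)+r(0,j)=\eta_j,\quad j\in\Jb.
\end{equation}
We define
\[
w(\n):=\prod_{j\in\Jb}\prod_{\ell=1}^{n_j}\frac{\eta_j}{\nu_j(\ell)},\qquad
C(m):=\sum_{|\n|=m}w(\n),\qquad
\lmax:=\frac{C(N-1)}{C(N)}.
\]
This is the constant $\eta_0C(N-1)/C(N)$ of \cite[(3)]{OKXDK19}, which does not
depend on how $\eta$ is scaled. All flows below are computed with the identity
\begin{equation}\label{eq:shift}
w(\m+\e_i)\,\nu_i(m_i+1)=w(\m)\,\eta_i,\qquad i\in\Jb.
\end{equation}

\subsection{Stability}

\begin{prop}\label{prop:stability}
If the SOQN-BO is stable, then $\lBO<\lmax$.
\end{prop}

\begin{proof}
Regard $w$ as a function on $E$ by setting $w(k,\n):=w(\n)$. It is balanced at
every state $(k,\n)$ with $k\geq1$. Indeed, arrivals carry the flow $\lBO w(\n)$
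both in and out. By \eqref{eq:shift} and \eqref{eq:traffic}, service completions
carry in
\[
\sum_{j:\,n_j>0}w(\n-\e_j)\sum_{i\in\Jb}\eta_i\bigl(r(i,j)+r(i,0)r(0,j)\bigr)
=\sum_{j:\,n_j>0}w(\n-\e_j)\,\eta_j
=w(\n)\sum_{j\in\Jb}\nu_j(n_j),
\]
which is what they carry out. By the same two identities, the flow into $E_0$ is
$\sum_{|\m|=N-1}w(\m)\sum_{i\in\Jb}\eta_i\,r(i,0)=C(N-1)$. The flow out of $E_0$
is $\lBO C(N)$. Hence \eqref{eq:additive} gives
\begin{equation}\label{eq:net}
I_w(F)=C(N-1)-\lBO\,C(N)\qquad\text{for every finite }F\supseteq E_0.
\end{equation}

Let $\pi$ be the steady-state distribution. Choose $c>0$ such that $w\leq c\pi$
on the finite set $E_0$, and take
\[
F:=\{z\in E:w(z)\leq c\pi(z)\}\supseteq E_0.
\]
This set is finite, because $\pi$ is summable and $w$ is bounded away from zero.
By irreducibility, some transition enters $F$ from outside. The function $w-c\pi$
is positive outside $F$ and non-positive on $F$, so its flow into $F$ is positive
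and its flow out of $F$ is non-positive. Since $I_\pi(F)=0$ by
\eqref{eq:additive}, we conclude from \eqref{eq:net} that
\[
0<I_{w-c\pi}(F)=I_w(F)=C(N-1)-\lBO\,C(N).\qedhere
\]
\end{proof}

\section{Approximation of the resource network}\label{sec:LC}

\subsection{SOQN with lost customers}

Now let customers arrive at a rate $x>0$, and discard those who find the pool
empty. The resulting SOQN-LC is an irreducible process on the finite set
$\{\n:|\n|\leq N\}$. Its transitions are those of the SOQN-BO within $E_0$, with
$x$ in place of $\lBO$. The next lemma is the classical product form
\cite{Jackson,GN}.

\begin{lem}\label{lem:product}
The steady-state distribution of the SOQN-LC is proportional to $x^{|\n|}w(\n)$.
\end{lem}

\begin{proof}
Every transition moves one resource from a node $i\in\Jb_0$ to a node
$j\in\Jb_0$, and thus leads from $\m+\e_i$ to $\m+\e_j$ for some $\m$ with
$|\m|<N$. Its flow is $x^{|\m|+1}w(\m)\,\eta_i\,r(i,j)$, by \eqref{eq:shift} if
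$i\neq0$ and by $\eta_0=1$ if $i=0$. For each fixed $\m$, these flows balance at
every state $\m+\e_j$, because
$\sum_{i\in\Jb_0}\eta_i\,r(i,j)=\eta_j=\sum_{i\in\Jb_0}\eta_j\,r(j,i)$.
\end{proof}

Consequently, the probability that exactly $m$ resources are in use, and the
throughput, which equals the rate of accepted arrivals, are
\begin{equation}\label{eq:p}
p_m(x)=\frac{C(m)\,x^m}{\sum_{\ell=0}^N C(\ell)\,x^\ell}
\qquad\text{and}\qquad
\leff(x)=x\bigl(1-p_N(x)\bigr).
\end{equation}

\subsection{Adjustment}

The existence statement below is \cite[Theorem 10]{OKXDK19}. It needs no
monotonicity of the service rates.

\begin{thm}\label{thm:main}
For every $\lBO\in(0,\lmax)$, and in particular for every stable SOQN-BO, there
is an arrival rate $\lLC\in(0,\infty)$ with $\leff(\lLC)=\lBO$. Every such rate
satisfies
\[
\lBO<\lLC\leq x^*:=\Bigl(\frac1{\lBO}-\frac1{\lmax}\Bigr)^{-1}.
\]
\end{thm}

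\begin{proof}
Stable systems are covered by Proposition~\ref{prop:stability}. By \eqref{eq:p},
we have $0<\leff(x)<x$ and
\[
\leff(x)\geq x\,p_{N-1}(x)=\lmax\,p_N(x)=\lmax\Bigl(1-\frac{\leff(x)}{x}\Bigr).
\]
In other words,
\begin{equation}\label{eq:sandwich}
\frac1x<\frac1{\leff(x)}\leq\frac1x+\frac1{\lmax},\qquad x>0.
\end{equation}
Thus $\leff(\lBO)<\lBO\leq\leff(x^*)$, so the continuous function $\leff$ takes
the value $\lBO$. The bounds on $\lLC$ are \eqref{eq:sandwich} with $x=\lLC$.
\end{proof}

As in \cite{OKXDK19}, such a rate $\lLC$ is called \emph{adjusted}.

\begin{rem}
For $N=1$ we have $1-p_N=p_{N-1}$, and so $\lLC=x^*$. For Erlang's loss system
($J=1$, $r(1,0)=1$, $\nu_1(\ell)=\ell$), the right-hand inequality in
\eqref{eq:sandwich} reads $p_N(x)\leq x/(x+N)$, a familiar consequence of Erlang's
recursion. See Harel \cite{Harel} for bounds on Erlang's formula.
\end{rem}

\begin{prop}\label{prop:unique}
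Suppose that every $\nu_j$, $j\in\Jb$, is non-decreasing on $\{1,\dots,N\}$. Then
$\leff$ is strictly increasing, so each $\lBO\in(0,\lmax)$ has exactly one
adjusted rate.
\end{prop}

We prove this in Appendix~\ref{app}.

\begin{rem}
Without the monotonicity assumption, uniqueness can fail. Take $J=1$,
$r(0,1)=r(1,0)=1$, $N=3$, $\lBO=1$ and
$(\nu_1(1),\nu_1(2),\nu_1(3))=(12,\frac14,\frac{16}{15})$. The SOQN-BO is stable,
since $k+n_1$ is a birth-and-death process with birth rate $1$ whose death rate is
$\frac{16}{15}$ from state $3$ onwards. Here
$(C(0),\dots,C(3))=(1,\frac1{12},\frac13,\frac5{16})$, and \eqref{eq:p} gives
\[
\leff(x)-1=\frac{(x-2)(x-4)(x-6)}{48+4x+16x^2+15x^3}.
\]
So $2$, $4$ and $6$ are all adjusted rates.
\end{rem}

\subsection{Throughputs and idle times}

For completeness, we recover the statements on individual nodes from
\cite[Sections 2.3 and 3.3]{OKXDK19}. The argument of
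\cite[Proposition 3]{OKXDK19} covers both systems at once. In either system, let
$Y_j$ be the steady-state queue length at node $j\in\Jb$, let
$TH_j:=\mathbb{E}[\nu_j(Y_j)]$, and let $TH_0$ be the rate at which resources are
sent into the inner network.

\begin{cor}
In a stable SOQN-BO, and in the SOQN-LC with any adjusted rate,
$TH_j=\lBO\,\eta_j$ for all $j\in\Jb_0$. If node $j\in\Jb$ has a constant service
rate $\nu_j$, then $P(Y_j=0)=1-\lBO\,\eta_j/\nu_j$ in both systems.
\end{cor}

\begin{proof}
Since $Y_j$ is bounded, resources enter and leave node $j$ at the same rate in
steady state. Hence $TH_j=\sum_{i\in\Jb_0}TH_i\,r(i,j)$ for $j\in\Jb$. Summing
over $j\in\Jb$ gives the same equation for $j=0$, which says that $TH_0$ is the
departure rate of customers. This rate is $\lBO$ in both systems. As
$(TH_j:j\in\Jb_0)$ solves the traffic equation, it equals $\lBO\,\eta$. For a
constant service rate, $TH_j=\nu_j\,P(Y_j>0)$.
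\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have derived the adjustment theorem of \cite{OKXDK19}, under its original
assumptions, from the balance equations and the intermediate value theorem. The
cut $\{w\leq c\pi\}$ shows that stability forces $\lBO<\lmax$. Inequality
\eqref{eq:sandwich} then places an adjusted rate in $(\lBO,x^*]$, where it can be
found by bisection. This rate is unique for non-decreasing service rates, but not
in general.

\appendix
\section{Omitted proofs}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
Let $K$ be a random variable with values in $\{0,\dots,N\}$, and let $K'$ be an
independent copy. Chebyshev's covariance inequality comes from the identity
\begin{equation}\label{eq:cheb}
2\operatorname{Cov}\bigl(f(K),g(K)\bigr)
=\mathbb{E}\bigl[(f(K)-f(K'))(g(K)-g(K'))\bigr].
\end{equation}
For a positive sequence $a(0),\dots,a(N)$, put $\varphi_a(0):=0$ and
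$\varphi_a(m):=a(m-1)/a(m)$ for $m\geq1$.

(i) \emph{$\varphi_C$ is non-decreasing.} The sequence $C$ is the convolution of
the sequences $a_j(m):=\prod_{\ell=1}^m\eta_j/\nu_j(\ell)$, $j\in\Jb$, and each
$\varphi_{a_j}=\nu_j/\eta_j$ is non-decreasing. So it suffices to treat a
convolution $d(m)=\sum_{\ell=0}^m a(\ell)b(m-\ell)$ with non-decreasing
$\varphi_a$ and $\varphi_b$. Fix $2\leq m\leq N$, and let
$P(K=\ell)=a(\ell)b(m-\ell)/d(m)$ for $0\leq\ell\leq m$. Shifting the summation
index gives
\[
\mathbb{E}[\varphi_a(K)]=\mathbb{E}[\varphi_b(m-K)]=\varphi_d(m),\qquad
\mathbb{E}[\varphi_a(K)\varphi_b(m-K)]=\frac{d(m-2)}{d(m)}.
\]
The two factors are monotone in $K$ in opposite directions. By \eqref{eq:cheb},
$\varphi_d(m-1)\varphi_d(m)=d(m-2)/d(m)\leq\varphi_d(m)^2$, that is,
$\varphi_d(m-1)\leq\varphi_d(m)$. For $m=1$ this last inequality is trivial.

(ii) \emph{$\leff$ is strictly increasing.} By \eqref{eq:p},
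$\leff(x)=\sum_{m=1}^N x\,p_{m-1}(x)=\sum_{m=0}^N\varphi_C(m)\,p_m(x)$. Let
$P(K=m)=p_m(x)$ and $t>1$. Since $p_m(tx)=t^mp_m(x)/\mathbb{E}[t^K]$, we obtain
\[
\leff(tx)-\leff(x)
=\frac{\operatorname{Cov}\bigl(\varphi_C(K),t^K\bigr)}{\mathbb{E}[t^K]}>0.
\]
Indeed, the product in \eqref{eq:cheb} is non-negative by (i), and it is positive
on the event $\{K=1,\,K'=0\}$, which has positive probability.
\end{proof}

\begin{thebibliography}{99}

\bibitem{GN} W.~J. Gordon and G.~F. Newell. Closed queuing systems with
exponential servers. \emph{Operations Research}, 15(2):254--265, 1967.

\bibitem{Harel} A.~Harel. Sharp bounds and simple approximations for the Erlang
delay and loss formulas. \emph{Management Science}, 34(8):959--972, 1988.

\bibitem{Jackson} J.~R. Jackson. Jobshop-like queueing systems. \emph{Management
Science}, 10(1):131--142, 1963.

\bibitem{Kelly} F.~P. Kelly. \emph{Reversibility and Stochastic Networks}. Wiley,
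1979.

\bibitem{Krenzler} R.~Krenzler. \emph{Queueing Systems in a Random Environment}.
PhD thesis, Universit\"at Hamburg, 2016.

\bibitem{Lavenberg} S.~S. Lavenberg. Stability and maximum departure rate of
certain open queueing networks having finite capacity constraints. \emph{RAIRO
Informatique}, 12(4):353--370, 1978.

\bibitem{Menon} K.~V. Menon. On the convolution of logarithmically concave
sequences. \emph{Proceedings of the American Mathematical Society}, 23:439--441,
1969.

\bibitem{Neuts} M.~F. Neuts. \emph{Matrix-Geometric Solutions in Stochastic
Models: An Algorithmic Approach}. Johns Hopkins University Press, 1981.

\bibitem{OKXDK19} S.~Otten, R.~Krenzler, L.~Xie, H.~Daduna, and K.~Kruse.
Lost-customers approximation of semi-open queueing networks with backordering --
An application to minimise the number of robots in robotic mobile fulfilment
systems. arXiv:1912.01782, 2019.

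\bibitem{OKXDK22} S.~Otten, R.~Krenzler, L.~Xie, H.~Daduna, and K.~Kruse. Analysis
of semi-open queueing networks using lost customers approximation with an
application to robotic mobile fulfilment systems. \emph{OR Spectrum},
44:603--648, 2022.

\bibitem{SY86} J.~G. Shanthikumar and D.~D. Yao. The preservation of likelihood
ratio ordering under convolution. \emph{Stochastic Processes and their
Applications}, 23(2):259--267, 1986.

\bibitem{SY88} J.~G. Shanthikumar and D.~D. Yao. Second-order properties of the
throughput of a closed queueing network. \emph{Mathematics of Operations
Research}, 13(3):524--534, 1988.

\bibitem{vdW} J.~van der Wal. Monotonicity of the throughput of a closed
exponential queueing network in the number of jobs. \emph{OR Spektrum},
11:97--100, 1989.

\end{thebibliography}

\end{document}
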